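# CONTINUOUS-TIME QUADRATIC PROGRAMMING PROBLEMS: COMPARISON OF PARTITIONS AND MONOTONE ERROR BOUNDS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wen, Lur and Lu approximate a continuous-time quadratic program with constant nonnegative constraint matrices by a finite program $(\mathrm P_n)$ on $n$ equal subintervals. We ask whether one more subinterval can lower the optimal value. We characterize, by linear inequalities, when one partition is at least as good as another for all problems with data in given classes, provided that the discretized objective is concave. For constant data, $V(\mathrm P_n)$ is nondecreasing, and we obtain a sharp lower bound for its increments. For time-dependent data, under the same concavity proviso, monotonicity holds in an explicit class that includes concave right-hand sides and convex objective coefficients. No continuous function can be added to this class. Under an analogous concavity condition, the same class admits upper bounds that decrease to the optimal value.

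*Mathematics Subject Classification:* 90C20, 90C48, 26D15.

*Key words and phrases:* Continuous-time quadratic programming problems, Bottleneck problems, Monotone convergence, Riemann sums.

## 1. INTRODUCTION

Let $B$ and $K$ be $p\times q$ matrices, and let $D$, $\mathbf f$ and $\mathbf g$ be continuous on $[0,T]$, with each $D(t)=[d_{ij}(t)]$ symmetric and negative semi-definite. We consider the problem

$$
\begin{aligned}
\text{(CQP)}\quad\text{maximize}\quad&\int_0^T\Big\{\tfrac12\,\mathbf x(t)^\top D(t)\mathbf x(t)+\mathbf f(t)^\top\mathbf x(t)\Big\}dt\\
\text{subject to}\quad&B\mathbf x(t)-\int_0^tK\mathbf x(s)\,ds\le\mathbf g(t)\ \text{ for }t\in[0,T],\\
&\mathbf x\in L^\infty([0,T],\mathbb R^q_+).
\end{aligned}
$$

As in Wen, Lur and Lu [13], we assume throughout:

- (A1) $B$, $K$ and $\mathbf g(t)$ have nonnegative entries.
- (A2) Every column of $B$ has a positive entry.

We rescale time so that $T=1$, and write $V(\cdot)$ for optimal values.

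The linear case $D=0$ is Bellman's bottleneck problem [3]. Discretization in time was used by Tyndall [11] to prove duality, by Pullan [9] to solve separated problems, and by Wen et al. [12, 14] to obtain approximate solutions with error bounds. For (CQP), the method of [13] divides the time interval into $n$ equal cells and replaces each entry of the data by its minimum on each cell. The resulting program $(\mathrm P_n)$ yields feasible step functions, and $V(\mathrm P_n)\to V(\mathrm{CQP})$.

The procedure in [13] raises $n$ by one at a time. This suggests a question: *is $(\mathrm P_{n+1})$ at least as good as $(\mathrm P_n)$?* It is clear that $V(\mathrm P_n)\le V(\mathrm P_m)$ when $n$ divides $m$. Consecutive partitions, however, have no interior node in common, and moving a node may cost more than shortening the cells gains. In Example 6.1 this happens for every even $n$. We know of no earlier comparison theorem for bottleneck problems on partitions that are not nested.

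The closest results concern the case $p=q=1$, $B=f=1$, $K=D=0$, in which $V(\mathrm P_n)$ is a lower Riemann sum of $g$. The monotonicity of Riemann sums is a problem of Fejér. Szegő and Turán [10] proved it for monotone functions that are convex or concave. Further results are due to Bennett and Jameson [4], Borwein et al. [6] and Bouthat [7], who also surveys the subject and gives a proof by majorization. We borrow from this literature the idea of comparing consecutive grids by convex combinations. In (CQP), the same combinations must also preserve an arbitrary system of integral constraints.

Our main tool is a necessary and sufficient condition for one partition to be at least as good as another. It is modelled on Blackwell's comparison of experiments [5]; see [15] for recent extensions of that theory. For constant data, it shows that a partition is at least as good as $n$ equal cells, for every problem, exactly when its mesh is at most $1/n$. It also shows that putting shorter cells first never does harm. For time-dependent data with concave discretized objectives, it leads to a maximal class in which $V(\mathrm P_n)$ is nondecreasing. This class contains all three numerical examples of [13].

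Section 2 formulates the discrete programs, and Section 3 proves the comparison theorem. Constant data are treated in Section 4 and time-dependent data in Section 5. Section 6 gives a computational procedure and two counterexamples.

## 2. DISCRETIZATION ON ARBITRARY PARTITIONS

For a continuous function $a$ and a closed interval $I$, let $\underline a(I)=\min_I a$ and $\overline a(I)=\max_I a$. For vectors and matrices these are taken entrywise.

Let $\mathcal P$ be a partition with nodes $0=t_0<\dots<t_n=1$, cells $I_l=[t_{l-1},t_l]$ and lengths $h_l$. The *lower program* on $\mathcal P$ is

$$
\begin{aligned}
\text{maximize}\quad&\sum_{l=1}^nh_l\Big\{\tfrac12\,\mathbf x_l^\top\underline D(I_l)\mathbf x_l+\underline{\mathbf f}(I_l)^\top\mathbf x_l\Big\}\\
\text{subject to}\quad&B\mathbf x_l-K\sum_{r<l}h_r\mathbf x_r\le\underline{\mathbf g}(I_l),\quad\mathbf x_l\ge\mathbf 0\quad(l=1,\dots,n).
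\end{aligned}
$$

Its feasible set is nonempty and compact by (A1) and (A2). We denote its value by $L(\mathcal P)$. The *upper program* is obtained by replacing minima by maxima and $\sum_{r<l}$ by $\sum_{r\le l}$. Its value $U(\mathcal P)$ may be $+\infty$.

For the partition $\mathcal P_n$ into $n$ equal cells we write $L_n$ and $U_n$. Thus $L_n=V(\mathrm P_n)$.

Entrywise extrema need not preserve semi-definiteness (Example 6.2), so we shall sometimes assume the following.

- (C1) $\underline D(I)$ is negative semi-definite for every cell $I$ of every $\mathcal P_n$.
- (C2) $\overline D(I)$ is negative semi-definite for every such cell.

Both conditions hold if $D$ is diagonal, if all its entries are nondecreasing, or if all are nonincreasing. Condition (C1) is implicit in the duality theory for $(\mathrm P_n)$ in [13, Section 3].

Let $\sigma$ be the least positive entry of $B$, let $\kappa$ be the largest row sum of $K$, and let $\omega$ be a common modulus of continuity of the entries of the data. Part (i) below is the construction of [13, Section 4], and part (iii) parallels the error estimate given there.

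**Lemma 2.1.** *The discrete programs have the following properties.*

(i) *A feasible point of a lower program defines a step function that is feasible for* (CQP) *and has at least the same objective value. Hence $L(\mathcal P)\le V(\mathrm{CQP})$.*

(ii) *Under* (C2), *$V(\mathrm{CQP})\le U_n$.*

(iii) *There is a constant $C$ such that $U_n-L_n\le C(\omega(1/n)+1/n)$ for $n\ge2\kappa/\sigma$.*

*Proof.* (i) On the $l$th cell, the step function $\mathbf x$ satisfies
$$B\mathbf x(t)\le\underline{\mathbf g}(I_l)+K\int_0^{t_{l-1}}\mathbf x\le\mathbf g(t)+K\int_0^t\mathbf x.$$
The objectives can be compared term by term because $\mathbf x\ge\mathbf 0$.

(ii) The cell averages of a feasible $\mathbf x$ are feasible for the upper program. Replacing $D$ and $\mathbf f$ by their maxima does not lower the objective. By Jensen's inequality, neither does the subsequent averaging.

(iii) Put $h=1/n$ and $M=\max_{i,t}g_i(t)$. A feasible point of the upper program satisfies
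$$\sigma\|\mathbf x_l\|_\infty\le M+\kappa h\sum_{r\le l}\|\mathbf x_r\|_\infty .$$
Since $\kappa h\le\sigma/2$, the discrete Gronwall inequality gives $\|\mathbf x_l\|_\infty\le R:=(2M/\sigma)e^{2\kappa/\sigma}$. Let
$$
\delta=\omega(h)+\kappa Rh,\qquad\epsilon_l=\frac\delta\sigma\Big(1+\frac{\kappa h}\sigma\Big)^{l-1},\qquad\tilde{\mathbf x}_l=(\mathbf x_l-\epsilon_l\mathbf 1)_+ .
$$
Then $\sigma\epsilon_l=\delta+\kappa h\sum_{r<l}\epsilon_r$. If $(B\tilde{\mathbf x}_l)_i>0$, some variable with $B_{ij}\ge\sigma$ has been lowered by $\epsilon_l$. Therefore
$$
(B\tilde{\mathbf x}_l)_i\le(B\mathbf x_l)_i-\sigma\epsilon_l\le\underline g_i(I_l)+h\sum_{r<l}(K\tilde{\mathbf x}_r)_i .
$$
If $(B\tilde{\mathbf x}_l)_i=0$, the same constraint holds by (A1). Thus $\tilde{\mathbf x}$ is feasible for $(\mathrm P_n)$. The variables have changed by at most $(\delta/\sigma)e^{\kappa/\sigma}$ and the objective coefficients by at most $\omega(h)$, which gives the estimate. ∎

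## 3. COMPARISON OF PARTITIONS

A *data class* is a nonempty subset of $C([0,1],\mathbb R)$ that contains $\alpha+\beta a$ whenever it contains $a$, for all $\alpha\in\mathbb R$ and $\beta\ge0$. Let $\mathcal F$ and $\mathcal G$ be data classes. A problem (CQP) is *of type* $(\mathcal F,\mathcal G)$ if all $f_j$ and $d_{ij}$ belong to $\mathcal F$ and all $g_i$ belong to $\mathcal G$. The dimensions and the matrices $B$ and $K$ are restricted only by (A1) and (A2).

Let $\mathcal Q$ be a second partition, with nodes $s_0<\dots<s_m$, cells $J_k$ and lengths $\eta_k$. A nonnegative $m\times n$ matrix $E$ is a *transfer matrix* from $\mathcal P$ to $\mathcal Q$ for $(\mathcal F,\mathcal G)$ if, for all values of the free indices,

$$\sum_lE_{kl}=1,\qquad\sum_k\eta_kE_{kl}=h_l,\tag{1}$$

$$h_r\sum_{l>r}E_{kl}\le\sum_{j<k}\eta_jE_{jr},\tag{2}$$

$$\sum_lE_{kl}\,\underline g(I_l)\le\underline g(J_k)\quad\text{for all }g\in\mathcal G,\tag{3}$$

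$$\sum_k\eta_kE_{kl}\,\underline f(J_k)\ge h_l\,\underline f(I_l)\quad\text{for all }f\in\mathcal F.\tag{4}$$

One may read $E_{kl}$ as the fraction of period $J_k$ spent on the activity planned for $I_l$. Then (2) says that the fraction spent on activities after the $r$th cannot exceed the fraction of the $r$th already completed.

**Theorem 3.1.** *The following statements are equivalent.*

(i) *$L(\mathcal P)\le L(\mathcal Q)$ for every problem of type $(\mathcal F,\mathcal G)$ in which all $\underline D(J_k)$ are negative semi-definite.*

(ii) *$L(\mathcal P)\le L(\mathcal Q)$ for every problem of type $(\mathcal F,\mathcal G)$ with $D=0$.*

(iii) *There is a transfer matrix from $\mathcal P$ to $\mathcal Q$ for $(\mathcal F,\mathcal G)$.*

*Proof.* Assume (iii). Let $(\mathbf x_l)$ be feasible on $\mathcal P$, and put $\mathbf x'_k=\sum_lE_{kl}\mathbf x_l$. Since $K\mathbf x_r\ge\mathbf 0$, inequalities (2) and (3) give
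$$
\begin{aligned}
B\mathbf x'_k&\le\sum_lE_{kl}\,\underline{\mathbf g}(I_l)+\sum_r\Big(h_r\sum_{l>r}E_{kl}\Big)K\mathbf x_r\\
&\le\underline{\mathbf g}(J_k)+K\sum_{j<k}\eta_j\mathbf x'_j .
\end{aligned}\tag{5}
$$
So $(\mathbf x'_k)$ is feasible on $\mathcal Q$. The function $u_k(\mathbf x)=\frac12\mathbf x^\top\underline D(J_k)\mathbf x+\underline{\mathbf f}(J_k)^\top\mathbf x$ is concave. Hence
$$
\sum_k\eta_ku_k(\mathbf x'_k)\ge\sum_{k,l}\eta_kE_{kl}u_k(\mathbf x_l)\ge\sum_lh_l\Big\{\tfrac12\mathbf x_l^\top\underline D(I_l)\mathbf x_l+\underline{\mathbf f}(I_l)^\top\mathbf x_l\Big\}.
$$
The last step applies (4) to each coefficient and uses $\mathbf x_l\ge\mathbf 0$. This proves (i), which contains (ii).

Now assume (ii). The stochastic matrices form a compact set, so it suffices to satisfy (1)–(4) for finite subsets $\mathcal F_0\subset\mathcal F$ and $\mathcal G_0\subset\mathcal G$. Given (1), conditions (3) and (4) are unchanged when constants are added to $f$ and $g$. We may therefore suppose that all these functions are nonnegative.

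Introduce nonnegative variables $y_l(t)$ and $z_{l,f}(t)$, for $1\le l\le n$ and $f\in\mathcal F_0$, subject to
$$
\begin{gathered}
\sum_ly_l(t)\le1,\qquad z_{l,f}(t)+\sum_{r\ne l}y_r(t)\le1,\\
h_r\sum_{l>r}y_l(t)-\int_0^ty_r(s)\,ds\le0\quad(1\le r\le n),\\
\sum_l\underline g(I_l)\,y_l(t)\le g(t)\quad(g\in\mathcal G_0).
\end{gathered}\tag{6}
$$
For nonnegative weights $\lambda=(\alpha_l,\beta_{l,f})$, maximize the integral of $\sum\alpha_ly_l+\sum\beta_{l,f}\,f\,z_{l,f}$. This is a linear problem of type $(\mathcal F,\mathcal G)$ satisfying (A1) and (A2).

On $\mathcal P$, let $y_l$ and $z_{l,f}$ equal $1$ in the $l$th cell and $0$ in the others. This point is feasible. Its value is $\lambda^\top v$, where $v=(h_l,\ h_l\underline f(I_l))_{l,f}$.

On $\mathcal Q$, the value of a feasible point is the scalar product of $\lambda$ with
$$
\Big(\sum_k\eta_ky_{l,k},\ \ \sum_k\eta_k\,\underline f(J_k)z_{l,f,k}\Big)_{l,f}.
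$$
These vectors form a compact convex set $S$ that does not depend on $\lambda$. By (ii), $\max_{w\in S}\lambda^\top w\ge\lambda^\top v$ for every $\lambda\ge0$. The separation theorem then gives $w\in S$ with $w\ge v$.

Take a feasible point producing $w$, and put $E_{kl}=y_{l,k}$. We have
$$1\ge\sum_{k,l}\eta_kE_{kl}\ge\sum_lh_l=1,$$
which forces both equalities in (1). The last two lines of (6) give (2) and (3). The first line now gives $z_{l,f,k}\le E_{kl}$, so (4) follows from $w\ge v$ and $f\ge0$. ∎

## 4. PROBLEMS WITH CONSTANT DATA

In this section $D$, $\mathbf f$ and $\mathbf g$ are constant. Write $\mathcal Q\succeq\mathcal P$ if $L(\mathcal Q)\ge L(\mathcal P)$ for all such problems. By Theorem 3.1, this means that (1) and (2) have a nonnegative solution.

Define the *averaging matrix* by $A_{kl}=|J_k\cap I_l|/\eta_k$, and consider the condition
$$
\eta_k\le h_r\quad\text{whenever}\quad s_{k-1}<t_r<s_k.\tag{7}
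$$

**Lemma 4.1.** *If* (7) *holds, then $A$ satisfies* (1) *and* (2).

*Proof.* Equations (1) are immediate. Inequality (2) reads
$$
\frac{h_r}{\eta_k}\,\big|J_k\cap[t_r,1]\big|\le\big|I_r\cap[0,s_{k-1}]\big|.
$$
If $t_r\le s_{k-1}$, both sides equal $h_r$. If $t_r\ge s_k$, the left side vanishes. Otherwise put $d=t_r-s_{k-1}$, so that $0<d<\eta_k\le h_r$. The left side is then $h_r-dh_r/\eta_k$, and the right side is $h_r-d$. ∎

**Lemma 4.2.** *If $\mathcal Q\succeq\mathcal P$, then for every $k$ there is an $r$ with $t_{r-1}\le s_{k-1}$ and $\eta_k\le h_r$.*

*Proof.* Let $E$ be a transfer matrix, and let $r$ be the least index such that $E_{jr}>0$ for some $j\ge k$. By (1),
$$t_{r-1}=\sum_{l<r}\sum_{j<k}\eta_jE_{jl}\le s_{k-1}.$$
Also $\sum_{l>r}E_{kl}=1-E_{kr}$. Hence (1) and (2) give
$$h_rE_{kr}\ge\sum_{j\ge k}\eta_jE_{jr}>0.$$
It follows that $E_{kr}>0$, and then that $h_r\ge\eta_k$. ∎

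**Theorem 4.1.** *The relation $\succeq$ has the following properties.*

(i) *If $h_1\le\dots\le h_n$, then $\mathcal Q\succeq\mathcal P$ if and only if* (7) *holds.*

(ii) *$\mathcal Q\succeq\mathcal P_n$ if and only if $\max_k\eta_k\le1/n$. In particular, $L_1\le L_2\le\cdots$.*

(iii) *Rearranging the cells of $\mathcal P$ in nondecreasing order of length gives a partition $\mathcal Q\succeq\mathcal P$.*

(iv) *If $h_1\le\dots\le h_n$ and $\mathcal Q\succeq\mathcal P$ has at most $n$ cells, then $\mathcal Q=\mathcal P$.*

*Proof.* (i) Sufficiency is Lemma 4.1. Conversely, let $s_{k-1}<t_i<s_k$. The index $r$ in Lemma 4.2 satisfies $t_{r-1}<t_i$. Thus $r\le i$ and $\eta_k\le h_r\le h_i$.

(ii) Apply Lemmas 4.1 and 4.2 with $h_r=1/n$.

(iii) Exchange two adjacent cells with $h_r>h_{r+1}$. The only old node inside a new cell is $t_r$, and that cell has length $h_r$. So (7) holds. Finitely many such exchanges sort the cells.

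(iv) If $s_{k-1}\le t_{k-1}$, the index in Lemma 4.2 satisfies $r\le k$. Hence $\eta_k\le h_k$ and $s_k\le t_k$. By induction, $\eta_k\le h_k$ for all $k\le m$. Both sets of lengths sum to $1$, so the partitions coincide. ∎

The ordering hypothesis in (i) is needed. By (iii), the lengths $(\frac14,\frac14,\frac12)$ are at least as good as $(\frac12,\frac14,\frac14)$, although (7) fails.

We next determine the least possible gain in part (ii).

**Theorem 4.2.** *Let $n\ge2$ and $\max_k\eta_k\le1/n$. Every problem with constant data satisfies*
$$
L(\mathcal Q)-L_n\ \ge\ \frac{L_n-L_1}{n-1}\prod_{k=1}^m(1-n\eta_k).\tag{8}
$$
*For each $n$ there is a linear problem with two variables and $L_n>L_1$ for which equality holds for all such $\mathcal Q$.*

*Proof.* Put
$$h=\frac1n,\qquad\rho_k=\prod_{j\le k}(1-n\eta_j),\qquad c=\frac{\rho_m}{n-1},\qquad H=(1+c)h,$$
with $\rho_0=1$. Telescoping gives
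$$
\sum_{j\le k}\eta_j\rho_{j-1}=h(1-\rho_k).\tag{9}
$$
In particular, $\sum_k\eta_k(1-\rho_{k-1})=(n-1)H$.

Divide an interval of this length in two ways: into consecutive pieces $J'_1,\dots,J'_m$ of lengths $\eta_k(1-\rho_{k-1})$, and into consecutive pieces $I'_2,\dots,I'_n$ of length $H$. Define
$$
E_{k1}=\rho_{k-1},\qquad E_{kl}=|J'_k\cap I'_l|/\eta_k\quad(l\ge2).
$$
The rows of $E$ sum to $1$. By (9), inequality (2) holds with equality for $r=1$. For $r\ge2$, let $d$ be the right endpoint of $I'_r$ minus the left endpoint of $J'_k$. There are three cases.

- If $d\le0$, the right side of (2) is $H$ and the left side is at most $h$.
- If $d\ge|J'_k|$, the left side vanishes.
- Otherwise $0<d<|J'_k|\le\eta_k\le h$. The left side is $h(|J'_k|-d)/\eta_k\le h-d$, and the right side is $H-d$.

Thus (2) holds. Let $(\mathbf x_l)$ be optimal for $(\mathrm P_n)$. Computation (5) does not use the column sums of $E$, so $\mathbf x'_k=\sum_lE_{kl}\mathbf x_l$ is feasible on $\mathcal Q$. With $u(\mathbf x)=\frac12\mathbf x^\top D\mathbf x+\mathbf f^\top\mathbf x$, concavity gives
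$$
L(\mathcal Q)\ge h(1-\rho_m)u(\mathbf x_1)+H\sum_{l\ge2}u(\mathbf x_l)=(1+c)L_n-c\,u(\mathbf x_1).
$$
Since $B\mathbf x_1\le\mathbf g$, we have $u(\mathbf x_1)\le L_1$. This proves (8).

For equality, maximize $\int_0^1z$ over $y,z\ge0$ subject to
$$
y(t)+z(t)\le1,\qquad z(t)-n\int_0^ty(s)\,ds\le0.
$$
Here $L_1=0$. For a feasible point on $\mathcal Q$, put $Y_k=n\sum_{j\le k}\eta_j(1-z_j)$. Then $z_k\le Y_{k-1}$, so
$$1-Y_k\le(1-n\eta_k)(1-Y_{k-1}).$$
Hence $1-Y_m\le\rho_m$, and the objective $1-Y_m/n$ is at most $1-(1-\rho_m)/n$. This value is attained by $y_k=\rho_{k-1}$ and $z_k=1-\rho_{k-1}$. In particular $L_n=1-1/n$, and both sides of (8) equal $\rho_m/n$. ∎

Taking $\mathcal Q=\mathcal P_{n+1}$ gives the following consequence.

**Corollary 4.1.** *For constant data and $n\ge2$,*
$$
L_{n+1}-L_n\ge\frac{L_n-L_1}{(n-1)(n+1)^{n+1}},
$$
*and the constant is best possible. Thus, once the sequence $V(\mathrm P_n)$ has increased, it increases strictly at every later step. If $V(\mathrm P_n)=V(\mathrm{CQP})$ for some $n$, then this already holds for $n=1$.*

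## 5. PROBLEMS WITH TIME-DEPENDENT DATA

Let $\mathcal M$ be the set of continuous functions $g$ on $[0,1]$ for which there is a $\tau\in[0,1]$ such that:

- on $[0,\tau]$, $g$ is nondecreasing and $(1-t)g(t)$ is concave;
- on $[\tau,1]$, $g$ is nonincreasing and $tg(t)$ is concave.

Both $\mathcal M$ and $-\mathcal M$ are data classes, invariant under the reflection $t\mapsto1-t$.

Put $\xi(t)=t/(1-t)$. We have $(1-t)(\alpha+\beta\xi)=\alpha(1-t)+\beta t$. Comparison with chords therefore shows that $(1-t)g$ is concave on a subinterval of $[0,1)$ exactly when $g$ is a concave function of $\xi$ there.

Since $t=\xi/(1+\xi)$ is concave in $\xi$, the class $\mathcal M$ contains every continuous concave function. It also contains $e^t-1$, because the second derivative of $(1-t)(e^t-1)$ is $-(1+t)e^t$. Hence Examples 6.1–6.3 of [13] are of type $(-\mathcal M,\mathcal M)$. Their matrices $D$ are diagonal, so they satisfy (C1) and (C2).

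From now on $\mathcal P=\mathcal P_n$ and $\mathcal Q=\mathcal P_{n+1}$. The averaging matrix acts by
$$
(A\mathbf x)_{i+1}=\frac in\,\mathbf x_i+\frac{n-i}n\,\mathbf x_{i+1}\qquad(0\le i\le n),\tag{10}
$$
where terms with coefficient zero are omitted. For $E=A$, condition (3) for $g$ and condition (4) for $f=-g$ become, respectively,
$$
\frac in\,\underline g(I_i)+\frac{n-i}n\,\underline g(I_{i+1})\le\underline g(J_{i+1})\qquad(0\le i\le n),\tag{11}
$$
$$
\frac{n+1-l}{n+1}\,\overline g(J_l)+\frac l{n+1}\,\overline g(J_{l+1})\le\overline g(I_l)\qquad(1\le l\le n).\tag{12}
$$
Each of these systems is invariant under reflection. The role of $\xi$ comes from two identities, valid for $1\le i,l\le n-1$:
$$
\frac in\,\xi\Big(\frac{i-1}n\Big)+\frac{n-i}n\,\xi\Big(\frac in\Big)=\frac i{n+1-i}=\xi\Big(\frac i{n+1}\Big),\tag{13}
$$
$$
\frac{n+1-l}{n+1}\,\xi\Big(\frac l{n+1}\Big)+\frac l{n+1}\,\xi\Big(\frac{l+1}{n+1}\Big)=\frac l{n-l}=\xi\Big(\frac ln\Big).\tag{14}
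$$

**Lemma 5.1.** *For every $n$, $A$ is a transfer matrix from $\mathcal P_n$ to $\mathcal P_{n+1}$ for $(-\mathcal M,\mathcal M)$, and it is the only one.*

*Proof.* Lemma 4.1 gives (1) and (2). For $g\in\mathcal M$, put $g_+(t)=g(\min\{t,\tau\})$ and $g_-(t)=g(\max\{t,\tau\})$.

The function $g_+$ is nondecreasing, so its extrema on a cell occur at the endpoints. It is also a concave function of $\xi$. Thus (13) and (14) give (11) and (12) for $g_+$ when $1\le i,l\le n-1$. The cases $i=0$, $i=n$ and $l=n$ follow from monotonicity. By reflection, $g_-$ satisfies both systems as well.

On every interval $I$,
$$
\underline g(I)=\min\{\underline g_+(I),\underline g_-(I)\},\qquad\overline g(I)=\min\{\overline g_+(I),\overline g_-(I)\}.
$$
An average of minima is at most the minimum of the averages. So $g$ satisfies (11) and (12), and $A$ is a transfer matrix.

Let $E$ be another one. Put $b_l=\xi((l-1)/n)$, fix $r\in\{1,\dots,n\}$, and take $g=\min\{\xi,b_r\}\in\mathcal M$. Its minima on $\mathcal P_n$ form the vector $v^r=(\min\{b_l,b_r\})_l$.

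For this $g$, every inequality in (11) is an equality. Both sides vanish for $i=0$, identity (13) applies for $1\le i<r$, and both sides equal $b_r$ for $i\ge r$. Hence (3) gives $Ev^r\le Av^r$. By (1), these two vectors have the same sum, so they are equal. The vectors $\mathbf 1,v^2,\dots,v^n$ span $\mathbb R^n$ because $b_1<\dots<b_n$. Therefore $E=A$. ∎

**Theorem 5.1.** *Let* (CQP) *be of type $(-\mathcal M,\mathcal M)$.*

(i) *Under* (C1), *the sequence $L_n=V(\mathrm P_n)$ is nondecreasing.*

(ii) *Under* (C2), *the sequence $U_n$ is nonincreasing.*

(iii) *Under both conditions,*
$$L_1\le L_2\le\dots\le V(\mathrm{CQP})\le\dots\le U_2\le U_1,$$
*and $U_n-L_n=O(\omega(1/n)+1/n)$.*

*Proof.* Part (i) follows from Lemma 5.1 and Theorem 3.1.

For (ii), put $W_{lk}=\eta_kA_{kl}/h_l$. By (1), the rows of $W$ sum to $1$, and (2) is equivalent to
$$
\sum_{k\ge j}W_{lk}\le\sum_{r\le l}A_{jr}.
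$$
Let $(\mathbf x'_k)$ be feasible for the upper program on $\mathcal P_{n+1}$, and set $\mathbf x_l=\sum_kW_{lk}\mathbf x'_k$. Using (12), we obtain
$$
\begin{aligned}
B\mathbf x_l&\le\sum_kW_{lk}\,\overline{\mathbf g}(J_k)+\sum_j\eta_j\Big(\sum_{k\ge j}W_{lk}\Big)K\mathbf x'_j\\
&\le\overline{\mathbf g}(I_l)+K\sum_{r\le l}h_r\mathbf x_r .
\end{aligned}
$$
So $(\mathbf x_l)$ is feasible for the upper program on $\mathcal P_n$. By (C2), its value is at least
$$
\sum_k\eta_k\sum_lA_{kl}\Big\{\tfrac12\,\mathbf x_k'^{\top}\overline D(I_l)\mathbf x'_k+\overline{\mathbf f}(I_l)^\top\mathbf x'_k\Big\}.
$$
If $a$ is an entry of $D$ or $\mathbf f$, then (3) for $-a\in\mathcal M$ gives $\sum_lA_{kl}\overline a(I_l)\ge\overline a(J_k)$. The last display is therefore at least the value of $(\mathbf x'_k)$. This proves (ii).

Part (iii) now follows from Lemma 2.1. ∎

Formula (10) is also the classical rule for raising the degree of a polynomial in Bernstein form; see [8]. Feasible polynomials are computed in [1, 2] by semidefinite programming. In the present class, $(\mathrm P_n)$ itself provides one.

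**Corollary 5.1.** *Under the hypotheses of Theorem* 5.1(i), *let $(\bar{\mathbf x}_l)$ be optimal for $(\mathrm P_n)$. Then*
$$
\mathbf z(t)=\sum_{l=1}^n\binom{n-1}{l-1}t^{l-1}(1-t)^{n-l}\,\bar{\mathbf x}_l
$$
*is feasible for* (CQP), *and its objective value is at least $V(\mathrm P_n)$.*

*Proof.* Repeated use of (10) gives the Bernstein coefficients of $\mathbf z$ in each degree $m-1\ge n-1$. By Lemma 5.1 and the proof of Theorem 3.1, they are feasible for $(\mathrm P_m)$ and have value at least $L_n$. By Lemma 2.1(i), the corresponding step functions are feasible for (CQP) and have value at least $L_n$.

The $i$th coefficient of $t^d$ in degree $m-1$ is $\binom id/\binom{m-1}d=(i/m)^d+O(1/m)$, uniformly in $0\le i<m$. So the step functions converge uniformly to $\mathbf z$, and both properties pass to the limit. ∎

It remains to show that $\mathcal M$ cannot be enlarged. No smoothness is assumed in the next lemma.

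**Lemma 5.2.** *Let $g$ be continuous on $[0,1]$. If* (11) *holds for all large $n$, or if* (12) *holds for all large $n$, then $g\in\mathcal M$.*

*Proof.* Suppose that $g\notin\mathcal M$. We claim that, after a reflection if necessary, there are $0<a<b<1$ and $\beta\ge0$ such that the minimum of $g-\beta\xi$ on $[a,b]$ is smaller than both endpoint values.

Assume otherwise. The choice $\beta=0$ shows that $g$ is quasiconcave. It is therefore nondecreasing before a maximum point $\tau$ and nonincreasing after it. For $0<a<b<\tau$, the function $\alpha+\beta\xi$ that interpolates $g$ at $a$ and $b$ has $\beta\ge0$, so it lies below $g$ on $[a,b]$. Thus $(1-t)g$ is concave on $[0,\tau]$. By reflection, $tg$ is concave on $[\tau,1]$. This contradicts $g\notin\mathcal M$ and proves the claim.

Put $\psi=\alpha+\beta\xi+\epsilon\xi^2$. For small $\epsilon>0$ and suitable $\alpha$, we have
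$$
\min_{[a,b]}(g-\psi)=0,\qquad g(a)>\psi(a),\qquad g(b)>\psi(b).
$$
The function $\psi$ is increasing and strictly convex in $\xi$. By (13) and (14), it satisfies the strict reverse of (11) and (12) on cells contained in $[a,b]$. Define
$$
\mu_n=\min_I\{\underline g(I)-\underline\psi(I)\},\qquad\nu_n=\min_I\{\overline g(I)-\overline\psi(I)\},
$$
where $I$ ranges over the cells of $\mathcal P_n$ contained in $[a,b]$.

Both sequences are nonnegative and tend to $0$. By uniform continuity, the minimizing cells lie in a fixed compact subinterval of $(a,b)$ for large $n$. The nearby cells used below are therefore contained in $[a,b]$.

*Case 1: (11) holds for all large $n$.* Apply (11), and its strict reverse for $\psi$, at a minimizing cell of $\mathcal P_{n+1}$. We get $\mu_{n+1}>\mu_n\ge0$ for all large $n$. This contradicts $\mu_n\to0$.

*Case 2: (12) holds for all large $n$.* Write $u(I)=\overline g(I)-\overline\psi(I)$. For cells in $[a,b]$,
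$$
u(I_l)>\frac{n+1-l}{n+1}\,u(J_l)+\frac l{n+1}\,u(J_{l+1}).\tag{15}
$$
Hence $d_n:=\nu_n-\nu_{n+1}>0$ for large $n$. Since $l/(n+1)\in I_l$, both weights in (15) are at least $w=\min\{a,1-b\}$.

Apply (15) twice, starting from a minimizing cell of $\mathcal P_{2n-2}$. This shows that $\nu_{2n-2}$ exceeds an average of $u$ over three consecutive cells of $\mathcal P_{2n}$, with weights at least $w^2$. Each of these three cells $J$ therefore satisfies
$$
u(J)-\nu_{2n}\le w^{-2}(\nu_{2n-2}-\nu_{2n}).
$$
Two of them, say $J$ and $J'$, form a cell of $\mathcal P_n$, and $u(J\cup J')\le\max\{u(J),u(J')\}$. Consequently
$$
\sum_{i=n}^{2n-1}d_i=\nu_n-\nu_{2n}\le w^{-2}(d_{2n-2}+d_{2n-1}).
$$
Sum this over $n\ge N$, with $N$ large. Each $d_i$ with $i\ge2N-2$ occurs $\lceil i/2\rceil\ge N-1$ times on the left and once on the right. Thus
$$(N-1)\,\nu_{2N-2}\le w^{-2}\,\nu_{2N-2}.$$
Since $\nu_{2N-2}>0$, this is impossible for large $N$. ∎

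**Theorem 5.2.** *Let $\mathcal F\supseteq-\mathcal M$ and $\mathcal G\supseteq\mathcal M$ be data classes, with at least one inclusion proper. Then, for infinitely many $n$, there is a linear problem of type $(\mathcal F,\mathcal G)$, which may depend on $n$, such that $V(\mathrm P_{n+1})<V(\mathrm P_n)$.*

*Proof.* Otherwise Theorem 3.1 gives a transfer matrix for $(\mathcal F,\mathcal G)$ for every large $n$. By Lemma 5.1, this matrix is $A$. So, for all large $n$, every $g\in\mathcal G$ satisfies (11) and every $g\in-\mathcal F$ satisfies (12). Lemma 5.2 then gives $\mathcal G=\mathcal M$ and $\mathcal F=-\mathcal M$, a contradiction. ∎

## 6. COMPUTATIONAL PROCEDURE AND EXAMPLES

Under the hypotheses of Theorem 5.1(iii), the gap $U_n-L_n$ decreases to zero. The least $n$ for which it meets a tolerance $\epsilon>0$ can therefore be found by solving $O(1+\log n)$ concave quadratic programs.

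- Step 1. Compute $U_n-L_n$ for $n=1,2,4,\dots$ until it is at most $\epsilon$.
- Step 2. Find the least $n$ with this property by bisection.
- Step 3. Return the step function defined by an optimal solution of $(\mathrm P_n)$, or the polynomial of Corollary 5.1. Both are feasible, with objective values within $\epsilon$ of $V(\mathrm{CQP})$.

The following examples show that neither hypothesis of Theorem 5.1(i) can be omitted.

**Example 6.1.** Maximize $\int_0^1x(t)\,dt$ subject to $0\le x(t)\le t^2$ and $x(t)\le\frac14$. The function $t^2$ does not belong to $\mathcal M$. Summing $\min\{(i/n)^2,\frac14\}$ over $0\le i<n$ gives
$$
L_n=\frac16-\frac1{8n}+\begin{cases}\dfrac1{12n^2},&n\text{ even},\\[2mm]-\dfrac1{24n^2},&n\text{ odd}.\end{cases}
$$
Hence, for every even $n$,
$$
L_{n+1}-L_n=-\frac{n+2}{24n^2(n+1)^2}<0 .
$$

**Example 6.2.** Let $K=0$, $\mathbf f=(2,2,1,1)^\top$ and
$$
\tfrac12\mathbf x^\top D(t)\mathbf x=-(x_1-x_2)^2-(x_3-x_4)^2-2t(x_1-x_2)(x_3-x_4).
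$$
Impose $\mathbf x\ge\mathbf 0$ and
$$x_1,x_2\le\min\{\xi(t),1\},\qquad x_1+x_3\le1,\qquad x_2+x_4\le1.$$
The matrix $D(t)$ is affine and negative semi-definite on $[0,1]$, and the problem is of type $(-\mathcal M,\mathcal M)$. On a cell $I=[a,a+h]$, however,
$$
\tfrac12\mathbf x^\top\underline D(I)\mathbf x=\tfrac12\mathbf x^\top D(a)\mathbf x-2h(x_1x_3+x_2x_4).
$$
This equals $4h>0$ at $(1,1,-1,-1)^\top$, so the semi-definiteness in (C1) fails on every cell.

Let $b$ be the minimum of $\min\{\xi,1\}$ on a cell. The linear term there is at most $2+2b$, with equality only at $(b,b,1-b,1-b)^\top$. The quadratic term is nonpositive for $\mathbf x\ge\mathbf 0$, and it equals $-4hb(1-b)$ at that point. The values of $b$ are $0,1$ for $n=2$, and $0,\frac12,1$ for $n=3$. Therefore $L_2=3$, while $L_3<3$.
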